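# Second-Order Accurate Bayes–Nash Equilibria from Discretized Auction Games via Dithering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium solvers for auctions commonly replace continuous values and bids by grids. Bichler, Fichtl, and Oberlechner proved that an $\varepsilon$-equilibrium of a discretized single-object auction induces an $(\varepsilon+O(\delta))$-equilibrium of the continuous auction, where $\delta$ is the mesh size. We improve the error to $O(\varepsilon+\delta^2)$ for the first-price, second-price, and all-pay auctions and for the war of attrition. Bidders may be asymmetric and risk averse, and their private values may be correlated. We require smooth primitives and one format-specific condition on the value distributions, but no regularity of the computed strategies. The main tool is dithering: after the finite game is solved, each grid bid is spread at random over its two neighboring cells. For first-price auctions we also prove lower bounds. Every profile with $L$ distinct bids has error $\Omega(1/L)$, so no method that stays on a grid can reach the new rate. The quadratic order of our bound is exact in both the value mesh and the bid mesh.

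*Key words:* auctions, Bayes–Nash equilibrium, discretization error, dithering

## 1. Introduction

The standard model of a sealed-bid auction has a continuum of values and a continuum of bids. Its Bayes–Nash equilibria (BNE) are rarely available in closed form once bidders are asymmetric or values are correlated. A general way to proceed is to put values and bids on grids and solve the resulting finite game. The size of that game grows quickly with the number of grid points, so the accuracy obtained from a given grid matters.

Bichler et al. (2022) solve the finite game by simultaneous online dual averaging (SODA). Their main theorem connects it to the continuous game. For single-object private-value auctions with Lipschitz primitives, an $\varepsilon$-BNE of the finite game induces an
$$\varepsilon+O(\delta_\tau+\delta_\alpha)$$
equilibrium of the continuous game, where $\delta_\tau$ and $\delta_\alpha$ are the meshes of the value and bid grids. They name four formats covered by this result: the first-price, second-price, and all-pay auctions and the war of attrition.

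For each of these formats, under additional conditions on the primitives, we obtain the error
$$O(\varepsilon+\delta_\tau^2+\delta_\alpha^2).$$
The result applies to every approximate equilibrium of the finite game, whichever solver produced it. Strategies may be mixed, asymmetric, non-monotone, or overbidding. We do not assume that the continuous game has an exact equilibrium.

A sharper analysis of the induced strategies alone cannot give this rate. We show that in a first-price auction, any profile supported on $L$ bids has error $\Omega(1/L)$. The output therefore has to leave the grid, and we do so by adding a specific noise to each bid. The noise changes who wins whenever the top bids are close, which seems to cost a first-order amount. However, the equilibrium conditions prevent bidders from gaining more than a second-order amount of winning probability. Because the object is always sold, they cannot lose more than that on average either.

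Section 2 reviews earlier work. Section 3 presents the model, the procedure, and the theorems. Section 4 examines the assumptions and the computational consequences, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Literature

Two lines of work are relevant: finite approximations of auctions, and numerical methods for their equilibria.

### 2.1. Discretization of Auction Games

Distributional strategies are due to Milgrom and Weber (1985). The closest result to ours is Theorem 1 of Bichler et al. (2022), whose proof adapts a bid-rounding argument of Jackson and Swinkels (2005). Chen and Peng (2023) also round values and bids in an approximation scheme for first-price auctions. Filos-Ratsikas et al. (2025) pass from a continuous symmetric equilibrium to a bid grid, with an error linear in the rounding distance. Rasooly and Gavidia-Calderon (2021) show that discrete auctions may have only asymmetric or only mixed equilibria, even on fine grids. This is one reason to avoid regularity assumptions on the solution of the finite game.

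Quadratic losses from finitely many classes or messages are known for welfare and revenue (Wilson 1989, Blumrosen et al. 2007). Our treatment of the value grid uses the same kind of classical convexity estimate. Those results do not bound the gain from deviating off the bid grid, which is the main difficulty here.

### 2.2. Equilibrium Computation

For independent values, one can solve the differential equations of the first-price auction numerically (Fibich and Gavish 2011). For i.i.d. values, Filos-Ratsikas et al. (2026) give efficient algorithms. Heymann and Mertikopoulos (2026) study fictitious play on grids with correlated values experimentally. Bosshard et al. (2020) bound the error of a computed profile in a separate verification phase.

Smoothing has also been used. Kohring et al. (2023) smooth the auction rules, with a utility error linear in the smoothing parameter. Hartline et al. (2026) remove atoms from an approximate equilibrium at an arbitrarily small increase in its error. We use noise to reduce the error. The term dithering comes from quantization theory (Gray and Stockham 1993), and graded grids are a standard device of numerical analysis. We know of no earlier second-order bound on the incentive error of discretized auction equilibria in this generality.

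## 3. Model and Algorithm

After fixing notation, we present the main argument in a case where it takes a few lines. The general procedure and the theorems follow.

### 3.1. Notation

There are $n\ge2$ bidders with private values $v_i\in[0,1]$, drawn from a prior $F$ with marginals $F_i$. Bids lie in $[0,1]$. The highest bid wins and ties are broken uniformly at random. Write $x_i(b)$ for the probability that $i$ wins and $y_i=\max_{k\ne i}b_k$. The ex-post utility is
$$u_i(b,v_i)=x_i(b)\,U_i\big(v_i-(1-\theta)b_i-\theta y_i\big)+(1-x_i(b))\,U_i(-\lambda b_i),$$
where $\theta,\lambda\in\{0,1\}$ select the format, as in Table 1 below. We call this game $G$. The game with bids restricted to a set $A$ is $G_A$.

A distributional strategy $\sigma_i$ is a law of $(v_i,b_i)$ with first marginal $F_i$. Given their values, bidders randomize independently. For a profile $\sigma$ of $G_A$, let $X_i(v,b)$ and $w_i(v,b)$ be the winning probability and expected utility of bid $b$, conditional on $v_i=v$. Put
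$$w_i^*(v)=\sup_{b\in A}w_i(v,b),\qquad r_i(v,b)=w_i^*(v)-w_i(v,b).$$
We call $r_i=r_i(v_i,b_i)$ the regret of bidder $i$. The profile is an *$\varepsilon$-BNE* if $\mathbb E r_i\le\varepsilon$ for all $i$. This is the ex-ante notion used by Bichler et al. (2022).

### 3.2. An Illustrative Example

**Definition 1.** Given a grid $0=a_0<\dots<a_L=1$, *dithering* replaces each grid bid, independently across bidders, as follows.

- For $0<j<L$, the bid $a_j$ becomes uniform on $[a_{j-1},a_j]$ or uniform on $[a_j,a_{j+1}]$, each with probability $1/2$.
- The bid $a_0$ becomes uniform on $[a_0,a_1]$.
- The bid $a_L$ is unchanged.

Consider an all-pay auction with risk-neutral bidders and an arbitrary prior on $[v_0,1]^n$, where $v_0>0$. Let $h=1/L$ and $a_j=(jh)^2$. Take an $\varepsilon$-BNE of the game with these bids, and dither it.

Against dithered opponents, the winning probability of any bid is at most the linear interpolation of the old winning probabilities at the adjacent grid points (Lemma 2). The payment is linear in the bid. Hence no bid in $[0,1]$ now earns more than the old optimum $w_i^*(v)$.

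Let $D_i$ be the change in the winning probability of bidder $i$ when everyone dithers, conditional on her value and her grid bid. Let $d_i\in\{0,h^2/2\}$ be the increase in her expected bid. Her new conditional payoff falls short of $w_i^*(v_i)$ by
$$\rho_i=r_i+d_i-v_iD_i\ge0,\tag{1}$$
and her new expected regret is at most $\mathbb E\rho_i$. Exactly one bidder wins before and after dithering, so $\sum_i\mathbb ED_i=0$. Therefore
$$\sum_i\mathbb E\rho_i\le\sum_i\mathbb E\frac{\rho_i}{v_i}=\sum_i\mathbb E\frac{r_i+d_i}{v_i}\le\frac n{v_0}\Big(\varepsilon+\frac{h^2}2\Big).$$
The error from the bid grid is thus of second order, whatever the correlation among values.

### 3.3. Discretization

For each bidder, partition $[0,1]$ into finitely many intervals of length at most $\delta_\tau$, called type cells. A map $\tau_i$ sends each cell to a representative point in it, for example its midpoint. The bid grid $A^d=\{a_0,\dots,a_L\}$ is given in Table 1. With $h=1/L$, its largest spacing $\delta_\alpha$ lies in $[h,2h]$.

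The finite game $G^d$ has values $(\tau_i(v_i))_i$ and bids in $A^d$. A profile $s$ of $G^d$ *induces* the profile in which value $v$ bids as $\tau_i(v)$ does under $s_i$. These are the constructions of Bichler et al. (2022).

**Table 1.** Formats, bid grids, and conditions on the marginals. Here $\Lambda\ge1$ is a constant.

| Format | $(\theta,\lambda)$ | $a_j$ | Dither | Condition on each $F_i$ |
|---|---|---|---|---|
| First-price | $(0,0)$ | $jh$ | yes | $z^{\gamma_i}/\Lambda\le F_i([0,z])\le\Lambda z^{\gamma_i}$ on $[0,1]$, for some $\gamma_i\in[1,\Lambda]$ |
| Second-price | $(1,0)$ | $jh$ | no | density at most $\Lambda$ |
| All-pay | $(0,1)$ | $(jh)^2$ | yes | support in $[1/\Lambda,1]$ |
| War of attrition | $(1,1)$ | $(jh)^2$ | yes | support in $[1/\Lambda,1]$ |

The first-price condition restricts only the lower tails. It holds for uniform and truncated Gaussian distributions on intervals $[0,\bar v_i]$, and for Beta distributions with first parameter at least one. Different bidders may have different distributions.

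### 3.4. Algorithm

**Algorithm 1.**

1. Compute an $\varepsilon$-BNE $s$ of $G^d$ by any method.
2. A bidder with value $v$ draws a grid bid from $s_i(\cdot\mid\tau_i(v))$.
3. She dithers this bid if Table 1 says so, and submits the result.

Step 3 uses neither the prior nor the utility functions.

### 3.5. Approximation via Discretization

Assumptions 1–4 are stated formally in Appendix A. They require increasing $C^2$ utilities, a positive $C^2$ density of $F$ relative to the product of its marginals, the condition in Table 1, and approximately centered representatives of the type cells. All bounds in them are expressed through $\Lambda$.

**Theorem 1.** *Consider any of the four formats under Assumptions 1–4. For every $\varepsilon$-BNE of $G^d$, the output of Algorithm 1 is a $C(\varepsilon+\delta_\tau^2+\delta_\alpha^2)$-BNE of $G$. The constant $C$ depends only on $n$ and $\Lambda$.*

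The proof first restores continuous values and then continuous bids. The first step uses that the best-response payoff is convex in the value, up to a quadratic term. The second step extends Section 3.2. In a first-price auction, the factor $v_i$ in (1) becomes the margin $v_i-b_i$, which may be small or negative. We show that in every approximate equilibrium the margin is comparable to the bid, outside a set of negligible weight. We then weight the conservation of winning probability by the bids.

The next result shows that leaving the grid is necessary and that the exponents in Theorem 1 are exact.

**Theorem 2.** *Consider a first-price auction under Assumptions 1–3. There is $c>0$, depending only on $n$ and $\Lambda$, with the following properties.*

*(a) If some bidder uses at most $N$ distinct bids in an $\varepsilon$-BNE of $G$, then $\varepsilon\ge c/N$.*

*(b) Suppose there are two risk-neutral bidders with independent uniform values on $[0,1]$, and $K$ equal type cells. If steps 2 and 3 of Algorithm 1, applied to any profile of $G^d$, give an $\varepsilon$-BNE of $G$, then $\varepsilon\ge c(K^{-2}+L^{-2})$.*

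The auction in (b) is the illustrative example of Bichler et al. (2022). With midpoints and $K=L$, every exact equilibrium of $G^d$ therefore has error $\Theta(1/L)$ before dithering and $\Theta(1/L^2)$ after it. The smaller utility losses in their experiments do not conflict with (a), because those are measured against opponents who play the analytical equilibrium.

## 4. Discussion

### 4.1. Role of the Assumptions

The first-order theorem of Bichler et al. (2022) needs less smoothness than Theorem 1. It also allows more general payment and tie-breaking rules, including the rule in their experiments under which nobody wins a tie. Our argument uses uniform tie-breaking, and our constant multiplies $\varepsilon$ as well as the mesh terms.

The lower-tail condition for first-price auctions cannot simply be dropped. Take independent risk-neutral bidders with $v_1$ uniform on $[0,1/4]$ and $v_2$ uniform on $[3/4,1]$. Let $L\ge8$ be a multiple of $4$, and use $L$ equal type cells with midpoints. Bidder 1 bids the left endpoint of her cell, and bidder 2 bids $1/4$.

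This is an exact equilibrium of $G^d$. Bidder 1 cannot win at a profit. If bidder 2 has margin $m\ge1/2$ and lowers her bid by $d\ge h$, she earns $(m+d)(1-4d+2h)\le(m+d)(1-2d)\le m$. After dithering she loses with probability $h/2$, while the fixed bid $1/4$ wins almost surely. Her regret is then at least $h/4$.

For risk-neutral all-pay auctions, values may extend to zero at some cost in the bound. Suppose Assumption 2 holds, the marginals have Lipschitz densities on $[0,1]$, and the type cells are equal with midpoints. The discrete values satisfy $\mathbb P(\tau_i(v_i)\le z)=O(z)$. Apply (1) to the discrete prior. Writing $D^\pm$ for positive and negative parts, we get
$$\mathbb ED_i^+\le\mathbb E\min\{1,(r_i+h^2)/\tau_i(v_i)\}=O(\sqrt\varepsilon+h^2\log L)\qquad(L\ge2,\ \varepsilon\le1).$$
Here the term with $r_i$ is split at $\tau_i(v_i)=\sqrt\varepsilon$. Since $\sum_i\mathbb ED_i^-=\sum_i\mathbb ED_i^+$, the same bound holds for $\mathbb E\rho_i$. Lemma 1 with $A=[0,1]$ then gives the total error $O(\sqrt\varepsilon+\delta_\tau^2+h^2\log L)$.

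### 4.2. Scalability

To guarantee accuracy $\xi$, the first-order bound calls for $K,L\asymp\xi^{-1}$ grid points. Theorem 1 calls for $K,L\asymp\xi^{-1/2}$. Bichler et al. (2022) count $KL^n$ terms in a gradient evaluation for their general formulation. For fixed $n$ and $\Lambda$, this count drops from order $\xi^{-(n+1)}$ to order $\xi^{-(n+1)/2}$. The finite game must still be solved to accuracy $O(\xi)$, and we make no claim about the convergence of a particular solver.

## 5. Conclusions

Under the stated conditions, an equilibrium of a discretized single-object auction determines a second-order accurate equilibrium of the continuous auction. Recovering it requires at most a local randomization of the bids. In first-price auctions, no profile confined to the bid grid attains this accuracy. Whether a similar improvement holds for combinatorial auctions or interdependent values remains open.

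## Appendix A. Proof of Theorem 1

**Assumption 1.** Each $U_i$ is $C^2$ on $[-1,1]$, with $U_i(0)=0$, $1/\Lambda\le U_i'\le\Lambda$, and $|U_i''|\le\Lambda$.

**Assumption 2.** The prior has a density $f\in C^2([0,1]^n)$ with respect to $F_1\otimes\dots\otimes F_n$. It satisfies $1/\Lambda\le f\le\Lambda$, and its first and second partial derivatives are bounded in absolute value by $\Lambda$.

**Assumption 3.** The marginals satisfy the condition in Table 1 for the given format.

**Assumption 4.** Every type cell $I$ of bidder $i$ has $F_i(I)\le\Lambda\delta_\tau$. The numbers $e_I=|\int_I(v-\tau_i(v))\,dF_i(v)|$ satisfy $\sum_Ie_I\le\Lambda\delta_\tau^2$.

Equal cells with midpoints satisfy Assumption 4, for a suitable $\Lambda$, when $F_i$ has a piecewise Lipschitz density. For any atomless $F_i$, one can instead cut at the multiples of $1/K$ and at the $K$-quantiles, and take conditional means as representatives.

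Throughout, $c,C>0$ and the constants in $O(\cdot)$ depend only on $n$ and $\Lambda$, and they may change from line to line. Except in Lemma 1, values range over the support of $F_i$. We omit the bidder index when it is clear.

Write $H_i(b)=\mathbb P(b_i\le b)$. The joint law of values and bids has density in $[1/\Lambda,\Lambda]$ with respect to $\bigotimes_k\sigma_k$. The same holds for the opponents' law given $v_i$, with respect to $\sigma_{-i}=\bigotimes_{k\ne i}\sigma_k$. We use these comparisons repeatedly.

### A.1. Types

**Lemma 1.** *Under Assumptions 1, 2, and 4, let $A=A^d$ or $A=[0,1]$. An $\varepsilon$-BNE of the game with discrete values and bids in $A$ induces an $(\varepsilon+C\delta_\tau^2)$-BNE $\sigma$ of $G_A$.*

*Proof.* For $v,v'\in[0,1]$ define
$$\varphi(v,v',b)=\int u_i((b,b_{-i}),v)\,f(v',v_{-i})\,d\sigma_{-i}.$$
Its derivatives in $(v,v')$ up to order two are bounded uniformly in $b$. We have $w(v,b)=\varphi(v,v,b)$, and we use this formula on all of $[0,1]$.

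Let $I$ be a cell with representative $m_I$. Bidding $b$ on $I$ contributes $\int_I\varphi(m_I,v,b)\,dF_i(v)$ to the payoff with discrete values, and $\int_I\varphi(v,v,b)\,dF_i(v)$ with continuous values. By Taylor's theorem, both equal
$$F_i(I)\,w(m_I,b)+O\big(e_I+F_i(I)\delta_\tau^2\big).$$
So the two ex-ante payoffs differ by $O(\delta_\tau^2)$. Likewise, the best-response payoff with discrete values is $\sum_IF_i(I)w^*(m_I)+O(\delta_\tau^2)$.

For a suitable constant $C_0$, the function $w^*(v)+C_0v^2$ is a supremum of uniformly Lipschitz convex functions. Let $g$ be a bounded nondecreasing selection of its subgradients. For $v\in I$,
$$w^*(v)-w^*(m_I)\le\big(g(m_I)-2C_0m_I\big)(v-m_I)+\delta_\tau\operatorname{osc}_Ig.$$
The integral of the right side over $I$ is at most $Ce_I+\Lambda\delta_\tau^2\operatorname{osc}_Ig$. The oscillations sum to at most $C$. Hence $\mathbb Ew^*\le\sum_IF_i(I)w^*(m_I)+C\delta_\tau^2$, which proves the claim. $\square$

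### A.2. Dithering

**Lemma 2.** *Fix the opponents' grid bids. Let $x[j]$ be the winning probability of $a_j$ against them. Against their dithered bids, the bid $b=(1-t)a_j+ta_{j+1}$ with $t\in[0,1]$ wins with probability at most $(1-t)x[j]+tx[j+1]$.*

*Proof.* For $b=1$ the winning probability is unchanged. For $b<1$, ties have probability zero, and the winning probability is $\Phi(b)=\prod_{k\ne i}\mathbb P(\tilde b_k<b)$, where $\tilde b_k$ is the dithered bid. Each factor is nonnegative, nondecreasing, and affine on $[a_j,a_{j+1}]$. So $\Phi$ is convex there, and it suffices to show $\Phi(a_l)\le x[l]$ for every $l$.

If some opposing grid bid exceeds $a_l$, both sides vanish. Otherwise, let $q$ opponents bid $a_l$. Then $\Phi(a_l)\le2^{-q}\le1/(q+1)=x[l]$. $\square$

We now fix notation for a profile of $G_{A^d}$. Let $j_i$ be the index of $b_i$ and $J_i=\max_{k\ne i}j_k$. For fixed $i$ and $v$, brackets denote evaluation at a grid point, as in $X[j]=X_i(v,a_j)$. Tildes denote quantities after dithering. In particular, $\tilde w(v,b)$ is the payoff of a fixed bid $b$ against dithered opponents.

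Let $D[j]$ be the change in the winning probability of grid bid $a_j$ when everyone, including its bidder, dithers. Define an averaging operator by
$$(Sg)[j]=\tfrac14g[j-1]+\tfrac12g[j]+\tfrac14g[j+1]\qquad(0<j<L),$$
with $(Sg)[0]=\frac12(g[0]+g[1])$ and $(Sg)[L]=g[L]$. Averaging Lemma 2 over the bidder's own noise gives
$$D[j]\le(SX)[j]-X[j].\tag{2}$$

Put $N[j]=\mathbb P(J_i\in\{j,j+1\}\mid v_i=v)$ for $j<L$, and $N[L]=0$. On the event in this definition, moving from $a_j$ to $a_{j+1}$ raises the allocation by at least $1/n$. Thus
$$N[j]\le n\,(X[j+1]-X[j])\qquad(j<L).\tag{3}$$
We write $D_i$ and $N_i$ for these quantities at the bidder's own value and grid bid.

Let $T$ be the *near-tie* event that some bidder $k$ has $j_k<L$ and $J_k\in\{j_k,j_k+1\}$. Then
$$\mathbb P(T)\le\sum_k\mathbb EN_k.\tag{4}$$
The event $T$ contains $\{j_i<L,\ |J_i-j_i|\le1\}$: take $k=i$, or take a highest opponent if $J_i=j_i-1$. Outside $T$, either the highest index is $L$ or it leads all others by at least two. In both cases dithering almost surely leaves the allocation unchanged.

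### A.3. Second-Price Auctions

**Lemma 3.** *In the second-price auction, an $\varepsilon$-BNE of $G_{A^d}$ is an $(\varepsilon+Ch^2)$-BNE of $G$.*

*Proof.* Truthful bidding is optimal in $G$. Rounding the truthful bid to the grid changes the payoff only if $|v_i-y_i|\le h$, and then by at most $\Lambda h$. Under $\bigotimes_k\sigma_k$, the value $v_i$ is independent of $y_i$ and has density at most $\Lambda$. So the true probability of this event is at most $2\Lambda^2h$. $\square$

### A.4. All-Pay Auctions and the War of Attrition

**Lemma 4.** *For $\lambda=1$, dithering an $\varepsilon$-BNE of $G_{A^d}$ gives a $C(\varepsilon+h^2)$-BNE of $G$.*

*Proof.* Payoffs are bounded, so we may assume that $h$ is below a small constant. Put $\mu(b)=U(v-b)-U(-b)$ and $g(b)=U(-b)-\theta U(v-b)$. Then $\Lambda^{-2}\le\mu\le\Lambda$, and the ex-post utility is
$$x\,\mu(b)+g(b)+\theta\,U(v-\min\{b,y\}).\tag{5}$$
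The grid spacings are $\Delta_j=a_{j+1}-a_j=(2j+1)h^2\le2h$. Dithering raises the mean of a bid by $0$ or $h^2/2$.

*Step 1: near ties.* For $j<L$, (5) gives
$$r[j]\ge w[j+1]-w[j]=\mu(a_j)(X[j+1]-X[j])+O(\Delta_j).$$
With (3) and (4),
$$N[j]\le n(X[j+1]-X[j])\le C(r[j]+\Delta_j),\qquad\mathbb P(T)\le C(\varepsilon+h).\tag{6}$$

*Step 2: deviations.* Let $b=(1-t)a_j+ta_{j+1}$. We compare $\tilde w(v,b)$ with $(1-t)w[j]+tw[j+1]$, one term of (5) at a time.

By Lemma 2, the first term is at most $\mu(b)((1-t)X[j]+tX[j+1])$. This exceeds the interpolation of $\mu X$ by
$$-t(1-t)(X[j+1]-X[j])\big(\mu(a_{j+1})-\mu(a_j)\big)+O(h^2)\le Ch(1-t)r[j]+Ch^2.$$
The second term differs from its interpolation by $O(h^2)$.

For the third term, condition on the opposing grid bids. Since $y$ is a grid point, $U(v-\min\{\cdot,y\})$ is $C^2$ on the cell and differs from its interpolation by $O(h^2)$. Replacing $y$ by $\tilde y$ adds, in expectation,
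$$U'(v-\min\{b,y\})\big(\min\{b,y\}-\mathbb E\min\{b,\tilde y\}\big)+O(h^2).$$
Let $z$ be the dithered bid of one opponent with grid bid $y$. Then $\tilde y\ge z$ and $\mathbb Ez\ge y$. Hence $\min\{b,y\}-\mathbb E\min\{b,\tilde y\}$ is at most

- $\mathbb E(z-b)^+\le2h(1-t)$ if $J=j$;
- $\mathbb E(b-z)^+\le2ht$ if $J=j+1<L$;
- zero in all other cases.

The excess in the third term is therefore at most $Ch((1-t)N[j]+tN[j+1])+Ch^2$. Using (6) and adding the three terms,
$$\tilde w(v,b)\le w^*(v)-(1-Ch)\big((1-t)r[j]+tr[j+1]\big)+Ch^2\le w^*(v)+Ch^2.\tag{7}$$

*Step 3: winning probabilities.* Fix $j<L$ and the opposing grid bids. Write the utility of $a_l$ as $x[l]\mu(a_j)+R[l]$. By (5), $R[l]-R[j]=O(h)$ for $|l-j|\le1$.

If $|J-j|\ge2$, then $x[l]$ is constant over these indices and $\min\{\cdot,y\}$ is affine between the corresponding bids. In that case $R[l]$ is a $C^2$ function of $a_l$ with bounded derivatives. Since $(Sa)[j]-a_j=h^2/2$, we get $(SR)[j]-R[j]=O(h^2)$. Consequently,
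$$r[j]\ge(Sw)[j]-w[j]=\mu(a_j)\big((SX)[j]-X[j]\big)+O\big(h^2+h\,\mathbb P(|J-j|\le1\mid v)\big).$$
Also $D[L]=0$. By (2) and (6), $\mathbb ED_i^+\le C(\varepsilon+h^2+h\mathbb P(T))\le C(\varepsilon+h^2)$. Since $\sum_i\mathbb ED_i=0$,
$$\mathbb E|D_i|\le C(\varepsilon+h^2).\tag{8}$$

*Step 4: the highest opposing bid.* We claim that
$$\mathbb E[\tilde y_i-y_i]\le C(\varepsilon+h^2).\tag{9}$$
Conditional on the grid bids, the expected increase is at most $h^2/2$ if $n=2$, if $J_i=L$, or if one opponent leads all other opponents by at least two indices. In every other case, some $k\ne i$ satisfies the event
$$E_k=\Big\{j_k<L,\ \max_{l\ne i,k}j_l\in\{j_k,j_k+1\}\Big\},$$
and then $\tilde y_i-y_i\le(2j_k+3)h^2$. Condition on $v_k$ and on $j_k=j<L$, and let $\pi$ be the conditional probability of $E_k$. It suffices to prove
$$(2j+3)h^2\pi\le C(r_k[j]+h^2).$$

This is clear for $j=0$. For $j\ge1$ we have $(2j+3)h^2\le5jh^2\le5a_j$, so it is also clear if $r_k[j]\ge a_j/(2\Lambda)$. In the remaining case, $w_k^*\ge w_k[0]\ge0$ gives
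$$-a_j/(2\Lambda)\le w_k[j]\le-a_j/\Lambda+2\Lambda X_k[j].$$
Hence $H_i(a_j)\ge X_k[j]/\Lambda\ge ca_j$. If $E_k$ occurs and $b_i\le a_j$, then $J_k\in\{j,j+1\}$. The event $E_k$ does not involve bidder $i$, so $N_k[j]\ge\Lambda^{-2}H_i(a_j)\pi$. By (6),
$$5jh^2\pi\le Cjh^2\,\frac{r_k[j]+3jh^2}{j^2h^2}\le C(r_k[j]+h^2).$$
This proves (9).

*Step 5: payoffs.* Condition on all values and grid bids. Dithering changes the first term of (5) by
$$(\tilde x-x)\mu(b)+\tilde x\big(\mu(\tilde b)-\mu(b)\big).\tag{10}$$
The second summand has conditional mean $O(h)$ on $T$ and $O(h^2)$ outside $T$. The conditional mean change in $g$ is $O(h^2)$. For the third term, concavity of the minimum gives, conditionally,
$$\mathbb E\min\{\tilde b,\tilde y\}\le\min\{b,y\}+h^2/2+(\mathbb E\tilde y-y),$$
where $\mathbb E\tilde y\ge y$. By Taylor's theorem, this term falls in conditional mean by at most $C(h^2+\mathbb E\tilde y-y)$.

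By (6), (8), and (9), each ex-ante payoff falls by at most $C(\varepsilon+h^2)$. By (7), the best-response payoff rises by at most $Ch^2$. $\square$

### A.5. First-Price Auctions

Here $w(v,b)=\mu(b)X(v,b)$ with $\mu(b)=U(v-b)$, and $w^*\ge0$. Put $\Gamma=\sum_k\gamma_k\ge2$ and $p_i=\Gamma-\gamma_i\ge1$.

Lemmas 5 and 6 concern an $\varepsilon$-BNE of $G_A$ in two cases. Either $A=A^d$, or $A=[0,1]$ and $\varepsilon>0$, in which case we set $h=0$. The upper bound in Lemma 5 uses a quantitative form of the classical argument against pooling of bids (see, e.g., Maskin and Riley 2003).

**Lemma 5.** *There is $\eta_1=C\max\{h,\varepsilon^{1/(\Gamma+1)}\}\ge h$ such that, for all $b\in[\eta_1,1]$ and all $v$,*
$$cb^{\gamma_i}\le H_i(b)\le Cb^{\gamma_i},\qquad cb^{p_i}\le X_i(v,b)\le Cb^{p_i}.$$
*Moreover, $w_i^*(v)\ge cv^{p_i+1}$ for $v\ge\eta_1$.*

*Proof.* For $b>0$ we have
$$\Lambda^{-1}\prod_{k\ne i}H_k(b/2)\le X_i(v,b)\le\Lambda\prod_{k\ne i}H_k(b).\tag{11}$$

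*Lower bounds.* Let $0<z\le1/2$. A bidder with value at most $z$ and bid above $2z$ has regret at least $zX/\Lambda$. So the winner is such a bidder with probability at most $n\Lambda\varepsilon/z$. It follows that
$$\Lambda^{-n-1}z^\Gamma-n\Lambda\varepsilon/z\le\mathbb P(v_k\le z\text{ and }b_k\le2z\text{ for all }k)\le\Lambda^nz^{p_i}H_i(2z).$$
Thus $H_i(b)\ge cb^{\gamma_i}$ for $b\in[\eta_0,1]$, where $\eta_0=C\max\{h,\varepsilon^{1/(\Gamma+1)}\}$ with a large $C\ge1$. By (11), the lower bound on $X_i$ holds for $b\ge2\eta_0$.

Set $\eta_1=8\eta_0$. For $v\ge\eta_1$, the interval $[v/4,v/2]$ contains an admissible bid. This gives the bound on $w_i^*$.

*Upper bounds.* We may assume $\eta_1\le b\le1/2$. Then $\varepsilon\le b^{\Gamma+1}$. The event $E$ that all bids are at most $b$ satisfies
$$\mathbb P(E)\ge\Lambda^{-1}\prod_kH_k(b)\ge cb^\Gamma\ge c\varepsilon/b.$$
Let $e(v)=\mathbb P(y_i\le b\mid v_i=v)$, and let $R\ge2$. A bidder with value $v\ge Rb$ and bid $b'\le b$ can move to an admissible bid in $(b,2b]$. Therefore
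$$r_i(v,b')\ge\big(U(v)-2\Lambda b\big)e(v)-U(v)X_i(v,b').$$
Divide by $U(v)\ge Rb/\Lambda$ and integrate over these pairs. For a large constant $R$, we obtain
$$\mathbb P(E,\ v_i\ge Rb,\ i\text{ loses})\le\frac{\Lambda\varepsilon}{Rb}+\frac{2\Lambda^2}R\,\mathbb P(E)\le\frac{\mathbb P(E)}5.$$
In addition,
$$\mathbb P(E,\ v_i<Rb)\le\Lambda^3(Rb)^{\gamma_i}\,\mathbb P(E)/H_i(b).$$
Put $M=5\Lambda^3R^\Lambda$. A bidder with $H_i(b)\ge Mb^{\gamma_i}$ wins with probability at least $3/5$ given $E$. So at most one bidder has this property.

Suppose $i$ is that bidder. By (11), $X_i(v,b)\le Cb^{p_i}$. Define $z$ by $\Lambda z^{\gamma_i}=H_i(b)/2$. With probability at least $\Lambda z^{\gamma_i}$, bidder $i$ has a value $v>z$ and bids at most $b$. She then earns at most $Cvb^{p_i}$.

If $z\ge R'b$ for a large constant $R'$, this is at most half of the lower bound $cv^{p_i+1}$ on $w_i^*(v)$. Then $\varepsilon\ge cz^{\Gamma+1}>b^{\Gamma+1}$, a contradiction. Hence $z\le R'b$, and $H_i(b)\le Cb^{\gamma_i}$ for every bidder. The upper bound on $X_i$ follows from (11). $\square$

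Fix a sufficiently small constant $\kappa\in(0,1/2)$, chosen in terms of the constants of Lemma 5. Put $\eta=4\eta_1/\kappa$, so that $h\le\kappa\eta/4$. Call a pair $(v,b)$ *regular* if
$$b\ge\eta\quad\text{and}\quad\kappa b\le v-b\le b/\kappa.$$
With $\beta=\max\{b,\eta\}$, define the weight $W_i(v,b)=\beta^{p_i}\max\{\beta,v\}$.

**Lemma 6.** *Suppose $\eta\le1$. An irregular pair satisfies $r_i(v,b)\ge cW_i(v,b)$ unless $b<\eta$ and $v\le\eta/\kappa$. Consequently,*
$$\mathbb E\big[W_i(v_i,b_i)\,\mathbf 1\{(v_i,b_i)\text{ is irregular}\}\big]\le C(\varepsilon+h^2).$$

*Proof.* Apart from the stated exception, an irregular pair falls into one of three cases. We apply Lemma 5 to each.

- If $v>\beta/\kappa$, then $w\le Cv\beta^p\le C\kappa v^{p+1}$, while $w^*\ge cv^{p+1}$.
- If $b\ge\eta$ and $b/2\le v<(1+\kappa)b$, then $w\le C\kappa b^{p+1}$, while $w^*\ge cb^{p+1}$.
- If $b\ge\eta$ and $v<b/2$, then $w\le-cb^{p+1}$, while $w^*\ge0$.

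These constants do not depend on $\kappa$. For small $\kappa$, each case gives $r\ge cW$. The exceptional pairs have probability at most $C\eta^{\gamma_i}$ and weight at most $C\eta^{p_i+1}$. Finally, $\eta^{\Gamma+1}\le C(\varepsilon+h^2)$. $\square$

**Lemma 7.** *In the first-price auction, dithering an $\varepsilon$-BNE of $G_{A^d}$ gives a $C(\varepsilon+h^2)$-BNE of $G$.*

*Proof.* If $\eta>1$, then $\varepsilon+h^2\ge c$ and the claim is trivial. Assume $\eta\le1$. We use the following consequence of Assumption 1. On an interval of bids where the margin lies between $cm$ and $Cm$, with $0<m\le1$,
$$cm\le\mu\le Cm,\qquad|(1/\mu)'|\le C/m^2,\qquad|(1/\mu)''|\le C/m^3.\tag{12}$$
At grid points in such an interval, $X[l]\le w^*/\mu(a_l)$.

*Step 1: deviations.* Let $b=(1-t)a_j+ta_{j+1}$. Bids $b\ge v$ earn at most zero, so suppose $b<v$. Lemmas 2 and 5 give
$$\tilde w(v,b)\le\mu(b)\big((1-t)X[j]+tX[j+1]\big)\le C(v-b)\max\{v,\eta\}^p,$$
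with $C$ independent of $\kappa$. Values $v\le\eta$ thus contribute at most $C\eta^{\Gamma+1}$ to the best-response payoff. If $v>\eta$ and $v-b\le\kappa v$, then $\tilde w(v,b)\le w^*(v)$ because $\kappa$ is small.

If $v>\eta$ and $v-b>\kappa v$, then (12) holds on $[a_j,a_{j+1}]$ with $m=v$. Hence
$$\tilde w(v,b)\le w^*(v)\,\mu(b)\Big(\frac{1-t}{\mu(a_j)}+\frac t{\mu(a_{j+1})}\Big)\le w^*(v)\Big(1+\frac{Ch^2}{v^2}\Big).$$
Here $w^*(v)\le\Lambda vX(v,v)\le Cv^2$. Altogether,
$$\mathbb E\sup_{b\in[0,1]}\tilde w(v_i,b)\le\mathbb Ew^*(v_i)+C(\varepsilon+h^2).\tag{13}$$

*Step 2: gains in winning probability.* Let $(v,b)$ be regular with $b=a_j$. Then $0<j<L$, and (12) holds on $[a_{j-1},a_{j+1}]$ with $m=b$. Since $w^*=\mu(b)X[j]+r[j]$,
$$X[j+1]\le\Big(X[j]+\frac{r[j]}{\mu(b)}\Big)\Big(1+\frac{Ch}b\Big),\qquad(SX)[j]\le\Big(X[j]+\frac{r[j]}{\mu(b)}\Big)\Big(1+\frac{Ch^2}{b^2}\Big).$$
We have $X[j]\le Cb^p\le Cb$ and $h\le b$. So (2) and (3) yield
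$$bD[j]^++hN[j]\le C(r[j]+h^2).$$

For any pair, $|D[j]|$ and $N[j]$ are at most $nX[\min\{j+1,L\}]\le C\beta^p$. Thus
$$\max\{b,v\}\,|D[j]|+hN[j]\le CW(v,b).\tag{14}$$
We use (14) on irregular pairs. Lemma 6 and (4) then give
$$\sum_i\mathbb E[b_iD_i^+]+h\,\mathbb P(T)\le C(\varepsilon+h^2).\tag{15}$$

*Step 3: weighted conservation.* Before dithering, the winner has the highest grid bid. The winner after dithering has a grid bid at most $h$ below the highest one, and equal to it outside $T$. Therefore $\sum_i\mathbb E[b_iD_i]\ge-h\,\mathbb P(T)$. With (15),
$$\sum_i\mathbb E\big[b_i|D_i|\big]\le C(\varepsilon+h^2).\tag{16}$$

*Step 4: payoffs.* The change in the ex-post payoff is again (10). Its first summand has mean $\mathbb E[\mu(b_i)D_i]$. On regular pairs, $|\mu(b)|\le Cb$ and (16) applies. On irregular pairs, (14) and Lemma 6 apply. So this mean is $O(\varepsilon+h^2)$.

The second summand is $O(h)$ on $T$. Outside $T$ the allocation is unchanged, and a bidder with positive allocation has $j_i\ge1$. Her noise then has mean zero, so the summand has conditional mean $O(h^2)$. By (15), the ex-ante payoff changes by $O(\varepsilon+h^2)$. Together with (13), this proves the lemma. $\square$

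### A.6. Completion of the Proof

*Proof of Theorem 1.* By Lemma 1, an $\varepsilon$-BNE of $G^d$ induces an $(\varepsilon+C\delta_\tau^2)$-BNE of $G_{A^d}$. Apply Lemma 3, 4, or 7 according to the format, and use $h\le\delta_\alpha$. $\square$

## Appendix B. Proof of Theorem 2

Consider an $\varepsilon$-BNE of the continuous first-price auction. We may assume that $\varepsilon$ is positive and below a small constant. By Lemma 5, we can fix a constant $b_0>0$ such that, for all such $\varepsilon$,
$$\eta\le b_0/2,\qquad\mathbb P(b_i\ge b_0)\ge1/2,\qquad H_i(b_0/2)\ge c,\qquad X_i(v,b_0/2)\ge c_0$$
for every $i$ and $v$, where $c_0>0$ is a constant. By Lemma 6, a pair with bid at least $b_0/2$ has either regret at least $c$ or margin at least $\kappa b_0/2$.

**Lemma 8.** *For every set $Z$ of at most $N$ points and every $0<\omega\le\kappa b_0/8$,*
$$\mathbb P\big(b_i\ge b_0,\ \operatorname{dist}(b_i,Z)\le\omega\big)\le C(N\omega+\varepsilon/\omega).$$

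*Proof.* Consider the blocks $B_l=[l\omega,(l+1)\omega)$ that meet $[b_0,1]$, and put $m_l=\mathbb P(b_i\in B_l)$. Call a block *heavy* if $m_l\ge M\omega$, for a large constant $M$. For a heavy block, let $z_l\in B_l$ be a median of $b_i$ conditional on the block. Define
$$I_l=[(l-1)\omega,z_l]\subset[b_0/2,\infty),\qquad q_l=\sum_{k\ne i}\mathbb P(b_k\in I_l).$$

Suppose first that $q_l\le c'\omega$, for a small constant $c'$. If bidder $i$ bids in $[l\omega,z_l]$, lowering her bid by $\omega$ costs at most $\Lambda q_l$ in winning probability. She gains at least $c_0\omega/\Lambda-Cq_l\ge c\omega$. These bids have probability at least $m_l/2$, so they contribute at least $c\omega m_l$ to her expected regret.

Suppose instead that $q_l>c'\omega$, and consider an opponent who bids in $I_l$. If her pair is irregular, her regret is at least $c\ge cm_l$. Otherwise she can raise her bid to $(l+1)\omega$ and keep a margin of at least $\kappa b_0/4$. Her allocation rises from at most $1/2$ to $1$ whenever $b_i\in[z_l,(l+1)\omega)$ and all remaining bids are at most $b_0/2$. This event has conditional probability at least $cm_l$. She therefore gains at least $cm_l-2\Lambda\omega\ge cm_l/2$ for large $M$. So the bids in $I_l$ contribute at least $c\omega m_l$ to the opponents' total expected regret.

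Each bid lies in at most two of the intervals $I_l$. Summing over heavy blocks shows that their total mass is at most $C\varepsilon/\omega$. The $\omega$-neighborhood of $Z$ meets at most $3N$ blocks, and those that are not heavy have total mass at most $3NM\omega$. $\square$

*Proof of Theorem 2(a).* Let $Z$ be the set of bids that the bidder uses. Lemma 8 gives $1/2\le C(N\omega+\varepsilon/\omega)$. Taking $\omega$ to be a small constant multiple of $1/N$ yields $\varepsilon\ge c/N$. $\square$

*Proof of Theorem 2(b).* Consider bidder 1 in the dithered profile. By independence, $w(v,b)=(v-b)X(b)$, where $X$ does not depend on $v$.

*The bid mesh.* Divide each bid cell into $\lceil2/b_0\rceil$ equal parts. Their length $h'$ satisfies $ch\le h'\le b_0/2$. On the interior of a part that meets $[b_0,1]$, the function $X$ is at least $c_0$ and is affine with some slope $g\ge0$. Conditional on her value and on bidding in this interior, the bidder's bid is uniform.

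If $g\ge c_0/2$, moving to the midpoint gains $g(h')^2/12$ on average. If $g<c_0/2$, then $\partial_bw\le-c_0/2$, and moving to the left endpoint gains at least $c_0h'/4$ on average. A pair with bid $1$ is irregular and has regret at least $c$. Since $\mathbb P(b_1\ge b_0)\ge1/2$, we get $\varepsilon\ge ch^2$.

*The value mesh.* Choose a type cell uniformly at random. Given the cell, draw values $v,v'$ uniformly from it and bids $b,b'$ from its bid distribution, all independently. Both $(v,b)$ and $(v',b')$ have the law of bidder 1's value and bid. Exchanging the two bids shows that
$$r(v,b)+r(v',b')\ge\big[(v-v')(X(b')-X(b))\big]^+.$$
The difference $v-v'$ is symmetric, independent of $(b,b')$, and has mean absolute value $1/(3K)$. Hence $\mathbb E|X(b)-X(b')|\le12K\varepsilon$.

If $b>b'$ and $b\ge b_0$, then
$$r(v,b)\ge(b-b')X(b)-(v-b')(X(b)-X(b'))\ge c_0(b-b')-|X(b)-X(b')|.$$
Write $\bar b=\max\{b,b_0\}$, and likewise $\bar b'$. The last inequality and its symmetric counterpart give $\mathbb E|\bar b-\bar b'|\le CK\varepsilon$.

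For each type cell, fix a realization of $\bar b'$ whose mean distance from $\bar b$ is at most the cell's average. These realizations form a set $Z$ of at most $K$ points with $\mathbb E\operatorname{dist}(\bar b,Z)\le CK\varepsilon$. Markov's inequality and Lemma 8 give
$$\tfrac12\le CK\varepsilon/\omega+C(K\omega+\varepsilon/\omega).$$
Taking $\omega$ to be a small constant multiple of $1/K$ yields $\varepsilon\ge c/K^2$. The two lower bounds together prove (b). $\square$
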